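# Average-Case Convergence of Iterative Borda Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterative voting, agents take turns replacing their ballots with ones that elect a winner they prefer. Under the Borda rule this process can cycle, and in the worst case no order of updates reaches an equilibrium. We prove that the second failure cannot occur in a diverse electorate. Fix $m\ge3$ alternatives and lexicographic tie-breaking. There is a constant $K$ such that, if each ranking is held by at least $K$ of the $n$ agents, then from every vote profile some sequence of at most $Kn$ better responses reaches a Nash equilibrium. The linear order is optimal. Now suppose that preferences are independent and give each ranking probability at least a fixed $\varepsilon>0$. Then, with probability $1-e^{-\Omega(n)}$, randomly scheduled better responses converge almost surely from every starting profile. For Borda with diverse electorates, this answers a question of Meir, Polukarov, Rosenschein, and Jennings.

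## 1 Introduction

Dana and Eli are choosing among three restaurants by Borda count, and ties favor the diner. Dana likes the diner best and Eli likes it least. Whatever Eli submits, Dana can submit the reverse order, so that all three restaurants tie and the diner wins. Whatever Dana submits, Eli can rank the diner last and give his first place to its strongest rival. If each may keep revising, they will never finish.

Iterative voting (IV) studies such sequences of revisions [12]. Its first question is whether they end. With suitable best responses they do under plurality and veto, but every other positional scoring rule admits cycles [10, 16]. Analyses of welfare depend on the answer, because they evaluate the winner at the end of the process.

Kavner and Xia [6, 7] showed that worst-case conclusions about IV can be misleading. Iterative plurality can lose welfare linear in the number of agents, yet its expected loss is far smaller when preferences are drawn from a strictly positive distribution. Their analysis concerns a rule that is already known to converge. We ask whether the same distributional assumption can also repair convergence itself.

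Meir et al. [13] identified the relevant property as *weak acyclicity*: from every vote profile, some sequence of better responses leads to an equilibrium. This is exactly the condition under which randomly scheduled better responses converge almost surely from every start. They asked which rules have this property, possibly under reasonable restrictions, and suggested that rules with small counterexamples might have it when there are more voters.

### 1.1 Our Contribution

We confirm this suggestion for Borda, with any number of alternatives, whenever preferences are diverse.

**Theorem 1 (Informal).** *Fix the number of alternatives and break ties lexicographically. If every ranking is held by a sufficiently large constant number of agents, then iterative Borda can reach a Nash equilibrium from every vote profile in $O(n)$ better responses.*

Strictly positive independent preferences satisfy the hypothesis except with exponentially small probability (Corollary 1). The conclusion does not follow from the rarity of ties. It covers every starting profile, including those in which all alternatives are tied and nobody is truthful. It also survives conditioning on any event of inverse-polynomial probability, such as the tie events that drive the results of [7].

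Diversity constrains what agents want, but it says nothing about the ballots that they currently hold. Moreover, an agent whose move pushes the election toward an equilibrium may later be the only one who can move, and may then undo that progress. We therefore pass to a limit of hypothetical counterexamples, in which each combination of a preference and a ballot is either abundant or rare. We first show that play cannot be confined to a two-way tie. We then use a third alternative to make a rare combination abundant, which is impossible in a maximal counterexample.

The theorem concerns better responses, which need not be best responses. Its constant comes from a compactness argument and is not computed.

Section 2 gives the model and Section 3 gives the main argument. Appendices A and B treat two-way and three-way ties, and Appendix C proves three elementary lemmas.

### 1.2 Related Work

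Meir et al. [12] introduced IV for plurality. Lev and Rosenschein [10] and Reyhani and Wilson [16] proved convergence for veto and gave cycles for other scoring rules. Koolyk et al. [9] gave cycles for common non-scoring rules. The closest work to ours is that of Meir et al. [13]. They classified notions of acyclicity for voting and proved that plurality with randomized tie-breaking is weakly acyclic.

The earlier convergence theorems for Borda that we know of limit the agents to particular heuristic moves [3, 14, 15]. Such a process may stop while an agent can still manipulate. Our sequences stop only at Nash equilibria of the unrestricted game. Johnston et al. [4] proved that almost all large generic games with a pure equilibrium are weakly acyclic. Voting games are not generic, since most changes of ballot leave the outcome unchanged.

On the welfare side, Brânzei et al. [1] introduced the dynamic price of anarchy, and Kavner and Xia [6, 7] studied its expectation under plurality. Our probabilistic model contains their strictly positive i.i.d. model and follows the smoothed model of Xia [17]. The idea of treating large counts as infinite is borrowed from the coverability construction of Karp and Miller [5].

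## 2 Preliminaries

**Basic setting.** There are $m\ge3$ alternatives $1,\dots,m$ and $n$ agents. Write $r=m-1$. Agent $j$ has a strict preference ranking $\succ_j$, called her *type*. She submits a *ballot*, which is any ranking. It awards $b_j(c)\in\{0,\dots,r\}$ points to $c$, from $r$ for first place down to $0$ for last place. As in [13], we allow fixed integer initial scores $\hat s$ and build lexicographic tie-breaking into the score:
$$s(c)=\hat s(c)+\sum_j b_j(c)-\frac cm .$$
The alternative with the highest score wins. The *gap* $g(c,d)=s(c)-s(d)$ is never an integer for $c\ne d$. The winner's *lead* is its smallest gap over another alternative. A *state* consists of the types, the ballots, and the initial scores.

**Iterative Borda voting.** A better response, or *move*, is a change of one agent's ballot that elects a winner she strictly prefers. We write $w\to c$ if it changes the winner from $w$ to $c$. A state with no move is a *Nash equilibrium*. To *promote* $c$ is to put it first and keep the order of the others. No other alternative gains points from a promotion.

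### 2.1 Weak Acyclicity

**Definition 1 ([11, 13, 18]).** A preference profile is *weakly acyclic* if from every vote profile some sequence of moves reaches a Nash equilibrium.

**Example 1.** Take $\hat s=0$ and two agents, of whom the first likes alternative $1$ best and the second likes it least. The first can always elect $1$ by reversing the second's ballot. The second can always rank $1$ last and give another alternative at least $2r-1>r$ points in total. Hence there is no equilibrium, and some assumption on preferences is necessary.

### 2.2 Near Ties

An alternative $c$ *challenges* the winner $w$ if transferring one point from $w$ to $c$ would make $c$ win. This implies $g(w,c)<2$. If $g(w,c)<1$, then $c$ challenges $w$, and we say that it does so *tightly*.

Agent $j$'s *offset* is $o_j=s-b_j$, which does not depend on her ballot. An alternative is *attainable* for $j$ if it wins under some ballot of hers. Her move $w\to c$ is *soft* if $o_j(c)>o_j(w)$ and *hard* otherwise.

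An agent with $c\succ d$ is *inverted for $c$ against $d$* if her ballot has $d$ above $c$. She is *low for $c$ against $d$* if her ballot has $c$ third or lower.

We use three simple facts.

- **(F1)** A move $w\to c$ increases the mover's $b_j(c)-b_j(w)$. The increase is at most $2r$, and at most $r-1$ unless she is inverted for $c$ against $w$. In particular, a sequence of moves between two fixed winners has length at most $2rn$.
- **(F2)** A hard move $w\to c$ leaves $c$ above $w$ on the mover's ballot. A soft move $w\to c$ requires an inverted mover and $g(w,c)<r$. She can then elect $c$ by exchanging $c$ and $w$. This puts $c$ above the old score of $w$, and $w$ below the old score of $c$, so the lead increases. Leads lie in a discrete set, and a lead above $2r$ gives an equilibrium, so such exchanges cannot continue forever.
- **(F3)** If an agent exchanges two adjacent alternatives other than the winner, the winner is unchanged unless the alternative that rises was challenging tightly.

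The next three lemmas are proved in Appendix C.

**Lemma 1.** *If $c\ne d$ are attainable for $j$, then she has a ballot under which $c$ wins and $d$ challenges. The challenge is tight unless $0<o_j(c)-o_j(d)<1$.*

Thus every move $w\to c$ can be chosen so that $w$ challenges $c$ afterward, and tightly if the move is hard.

**Lemma 2.** *Suppose $j$ moves to a ballot $b$ that ranks $w$ first and elects $w$, and some agent then has a move $w\to a$. Assume that either*

*(a) $a$ is not second on $b$, or*

*(b) every ballot of $j$ that ranks $w$ first elects $w$ with lead greater than $1$.*

*Then, within two moves of the original state, one of $w,a$ can be made to win while the other challenges tightly.*

**Lemma 3.** *Let $c$ challenge the winner $w$, and let $j$ be low or inverted for $c$ against $w$. Then $j$ has a move $w\to c$ after which $w$ challenges $c$, no third alternative has gained points, and $s(c)+s(w)$ has not decreased. If $j$ is low, this sum has increased.*

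## 3 Convergence of Average-Case Iterative Borda Voting

**Theorem 1.** *For every $m\ge3$ there is an integer $K=K(m)$ with the following property. Consider Borda with lexicographic tie-breaking, any integer initial scores, and $n$ agents, at least $K$ of whom have each of the $m!$ types. From every vote profile, some sequence of at most $Kn$ better responses reaches a Nash equilibrium.*

Call a scheduler *random* if, after every history, it selects each available move with probability at least some $\gamma>0$, which may depend on $n$. Uniform selection among the available moves is an example.

**Corollary 1.** *Fix $m\ge3$ and $\varepsilon>0$. Draw the types independently, from possibly different distributions that give each ranking probability at least $\varepsilon$. If $n\ge2K/\varepsilon$, then with probability at least $1-m!\,e^{-\varepsilon n/8}$ the preference profile is weakly acyclic. On that event, every random scheduler reaches a Nash equilibrium almost surely from every vote profile.*

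*Proof.* By the Chernoff bound, a given type has fewer than $K$ agents with probability at most $e^{-\varepsilon n/8}$. Take a union bound and apply Theorem 1. From any history, the scheduler then reaches an equilibrium within $Kn$ moves with probability at least $\gamma^{Kn}$. ∎

The corollary fails for arbitrary schedulers. Adding $K$ truthful agents of each type to a cycling election changes no gap, so the cycle survives. The length bound also has the right order.

**Proposition 1.** *If $(m!)^2$ divides $n$, there is a state with $n/m!$ agents of each type from which every equilibrium is at least $n/(m!)^2$ moves away.*

*Proof.* Let $\hat s=0$, and give each combination of a type and a ballot to $n/(m!)^2$ agents. Alternative $1$ wins on the tie-break. An agent with $2\succ1$ whose ballot begins $(1,2)$ can move, so this is not an equilibrium. After fewer than $n/(m!)^2$ moves, every combination is still present. The latest move can therefore be undone by an agent who has the mover's new ballot and the reverse type. ∎

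### Proof of Theorem 1

Suppose the theorem fails for some $m$.

**Step 1: Pass to a limit of counterexamples.** A *class* is a pair consisting of a type and a ballot. Let $\operatorname{dist}$ denote the least number of moves from a state to an equilibrium, possibly $\infty$. A *trap* is a sequence of states $X=(X_\nu)$, where $X_\nu$ has $n_\nu$ agents, such that:

- **(T1)** the number of agents of each type tends to infinity;
- **(T2)** $\operatorname{dist}(X_\nu)/n_\nu\to\infty$;
- **(T3)** the winner is constant, and each class size and each gap of the winner is either constant or tends to infinity.

We disregard finitely many terms throughout. Counterexamples for $K=1,2,\dots$ satisfy (T1) and (T2). Any sequence with these two properties has a subsequence satisfying (T3). Hence a trap exists.

A class is *abundant* if its size tends to infinity. All other classes, and the agents in them, are *rare*. Every type has an abundant class. We obtain new traps in three ways.

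*Single moves.* Describe a move by the mover's class and her new ballot. By (T3), for large $\nu$ neither its availability nor the resulting winner depends on $\nu$. Applying it to every term gives a trap with the same abundant classes. By (T2), **every trap has a move**. The *orbit* of $X$ is the set of traps reachable from $X$ by finitely many moves. Within an orbit, an abundant class can always supply an agent who has not yet moved.

*Long sequences.* Applying $O(n_\nu)$ moves to each $X_\nu$ preserves (T1) and (T2), so a subsequence is a trap.

*Limits.* Let $\Pi_1,\Pi_2,\dots$ be finite sequences of moves from $X$. Choose $k(\nu)\to\infty$ so slowly that $\Pi_{k(\nu)}$ applies to $X_\nu$ and is shorter than half the size of its smallest abundant class. Apply $\Pi_{k(\nu)}$ to $X_\nu$ and pass to a subsequence. In the resulting trap, every abundant class of $X$ is still abundant.

**Step 2: Rule out two-way ties.** A pair of alternatives is *tight* in an orbit if, in some trap of that orbit, one of them wins and the other challenges tightly. A *duel* between $x$ and $y$ is a trap in which one of them wins, $g(x,y)$ is constant, and the gaps to all other alternatives tend to infinity. Appendix A proves the following two lemmas.

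**Lemma 4.** *Let $c$ challenge the winner $w$ in a trap $X$. Suppose that either*

*(a) some abundant class is low for $c$ against $w$, and some abundant class is low or inverted for $w$ against $c$; or*

*(b) the challenge is tight, some abundant class with $c\succ w$ has $c$ neither first nor immediately below $w$, and the same holds with $c$ and $w$ interchanged.*

*Then there is a duel between $c$ and $w$ in which the loser challenges the winner and every abundant class of $X$ is abundant.*

**Lemma 5.** *Every orbit has at least two tight pairs. In particular, there are no duels.*

**Step 3: Characterize the tight pairs.** Fix a trap whose set of abundant classes is maximal under inclusion. From now on, and in Appendix B, "abundant" and "tight" refer to its orbit. We have
$$\text{the number of rare agents is bounded on the orbit.}\tag{1}$$
Otherwise a limit would make an additional class abundant.

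Say that $x$ is *pinned against* $y$ if both of the following hold:

- every abundant class with $x\succ y$ has $x$ first or has a ballot beginning $(y,x)$;
- every type with $x\succ y$ has an abundant class with $x$ first.

Say that there is an *arc* $p\triangleright q$ if $\{p,q\}$ is tight and both of the following hold:

- **(A1)** every abundant class with $p\succ q$ has $p$ in the first two places and above $q$;
- **(A2)** every abundant class with $q\succ p$ has $q$ first or immediately below $p$, and the latter occurs for at least one such class.

A pair cannot carry arcs in both directions, because (A1) for one would contradict (A2) for the other.

**Lemma 6.** *Every tight pair carries an arc, or has one member pinned against the other.*

*Proof.* Since there are no duels, Lemma 4(b) lets us name the pair $\{p,q\}$ so that every abundant class with $q\succ p$ has $q$ first or immediately below $p$. If $q$ is always first, it is pinned against $p$. Otherwise (A2) holds, and some abundant class is inverted for $q$ against $p$.

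There is then a trap in which $q$ wins and $p$ challenges. Indeed, if $p$ wins in the trap witnessing tightness, an agent from that inverted class can exchange $p$ and $q$. By Lemma 4(a), every abundant class with $p\succ q$ has $p$ in the first two places. If none begins $(q,p)$, then $p\triangleright q$.

Suppose one begins $(q,p)$. Exchanging its first two places makes $p$ win with $q$ challenging. By Lemma 4(a), no abundant class is low for $q$ against $p$. So every abundant class with $q\succ p$ has $q$ first or begins $(p,q)$. Take any class of the latter form. Its agents can exchange their first two places arbitrarily often, in alternation with agents of the $(q,p)$ class, because each pair of moves restores the scores. By (1), the resulting class, which has $q$ first, is abundant. Hence $q$ is pinned against $p$. ∎

**Step 4: Rule out three-way ties.** Appendix B proves the following statements about the fixed orbit.

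**Lemma 7.** *No alternative is pinned against another.*

**Lemma 8.** *If no alternative is pinned against another, then there are no arcs.*

By Lemmas 6–8 there is no tight pair. This contradicts Lemma 5 and proves Theorem 1. ∎

## 4 Discussion and Future Directions

Diversity leaves Borda's cycles in place, but it always provides a way out of them. With probability $1-e^{-\Omega(n)}$ in the model of Corollary 1, every sink component [2] of the better-response graph is a single Nash equilibrium. The final winner under a random scheduler is then well defined. One can therefore ask for its expected welfare, as Kavner and Xia [7] did for the worst equilibrium winner under plurality.

Several questions remain open. We do not know whether best responses suffice, or whether a large electorate suffices without diversity. Although a path of linear length always exists under our hypothesis, we give no polynomial bound on the time that a random scheduler takes to reach an equilibrium. Finally, the proof uses the equal spacing of Borda scores. It would be interesting to treat $k$-approval, general scoring rules, and the multi-issue setting of [8].

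## Appendix A: Two-Way Tie Proofs

This appendix uses only Section 2 and Step 1 of Section 3.

### A.1 Proof of Lemma 4

Let new agents from the two classes move alternately. In case (a) they use Lemma 3. In case (b) each exchanges her preferred member of $\{c,w\}$ with the alternative immediately above it. This elects that member and leaves the other challenging tightly.

In both cases the loser always challenges the winner, no third alternative gains points, and $s(c)+s(w)$ grows by at least one every two moves. A limit of these sequences is the required duel. ∎

### A.2 Ending a duel

**Lemma 9.** *There is no duel between $x$ and $y$ in which the loser challenges the winner and some agent is inverted for one of them against the other.*

*Proof.* Work in a term $X_\nu$ with $\nu$ large, and divide the agents into two sides by their preference between $x$ and $y$. While both sides contain an inverted agent, let one on the losing side move as in Lemma 3. By (F1) this stops within $2rn_\nu$ moves. Exactly one side, say that of $x$, then contains an inverted agent.

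The loser still challenges the winner, $s(x)+s(y)$ has not fallen, and no third alternative has gained. So the third alternatives are still too far behind to win during any bounded number of further moves.

If $x$ wins, there is a move $x\to y$ by (T2). Choose it by Lemma 1. By (F1), the mover does not become inverted. Thus we may assume that $y$ wins with $g(y,x)<2$.

Let an inverted agent on the side of $x$ put $x$ first and $y$ last. This increases $g(x,y)$ by at least $r+1$, so $g(x,y)>r-1$. Nobody on the side of $y$ is inverted, so by (F1) the state is an equilibrium. This contradicts (T2). ∎

### A.3 Proof of Lemma 5

Suppose that in some orbit no pair other than $\{x,y\}$ is tight.

**Step 1: Every move elects $x$ or $y$.** Suppose $j$ has a move electing $e\notin\{x,y\}$. She may also promote $e$. Since $e$ is never challenged tightly, (F3) shows that every ballot of hers with $e$ first elects $e$ with lead greater than $1$. A further move exists, so Lemma 2(b) gives a tight pair containing $e$. This is a contradiction.

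After one move, therefore, the winner alternates between $x$ and $y$. Steps 2 and 3 also hold with $x$ and $y$ interchanged.

**Step 2: An agent with a move $y\to x$ has one that ranks $x$ first and $y$ last.** Start from her improving ballot, promote $x$, and lower $y$ one place at a time. By (F3), $x$ keeps winning.

**Step 3: From every trap of the orbit, we can reach one where $y$ wins and $x$ challenges tightly.** Suppose this fails from some trap. Continue to a move $x\to y$, made by $j$. By Lemma 1, $0<o_j(y)-o_j(x)<1$. By Step 2 she can put $y$ first and $x$ last, giving $g(y,x)>r$. Some agent $i$ can then elect $x$, and by (F1) she is inverted for $x$ against $y$.

Let $j$ instead submit the same ballot with $x$ raised to second place. Then $y$ wins with $g(y,x)<2$, and $i$ can still elect $x$. By Step 2 she can do so with a ballot $b$ that has $x$ first and $y$ last. Let $b'$ be $b$ with $y$ raised one place. This also elects $x$, because it increases her $b_i(x)-b_i(y)$ by at least $r\ge2$.

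After $b$, some agent $k\neq i$ has a move $x\to y$. She also has one after $b'$, where $o_k(y)-o_k(x)$ is larger by one. One of these two offset differences lies outside $(0,1)$. Lemma 1 then gives the tight challenge that we assumed unreachable.

**Step 4: Commit agents of every type.** Call an agent *committed* if she ranks her preferred member of $\{x,y\}$ first and the other last. By (F1), she has no move between $x$ and $y$. We produce arbitrarily many committed agents of each type. Fix an abundant class for each type. By symmetry, we describe only the types with $x\succ y$.

First treat the classes that do not rank their preferred member first. When $x$ tightly challenges $y$, such an agent can elect $x$ by promoting it, so by Step 2 she can commit. Step 3 lets us repeat this. Afterward, every type permanently has an agent who ranks her preferred member first.

Now consider a class with $x$ first and $y$ not last, at a trap where $x$ tightly challenges $y$. Let $e$ be the highest-scoring third alternative. If $s(e)+1>s(x)$, an agent with $e\succ y\succ x$ who ranks $y$ first could elect $e$ by promoting it. This contradicts Step 1, so $s(e)+1<s(x)$. An agent of our class can therefore elect $x$ by lowering $y$ one place, and by Step 2 she can commit. This too can be repeated.

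A limit gives a trap, won by $x$ or $y$, in which every type has an abundant committed class.

**Step 5: Let a third alternative enter.** In each term of this trap, make moves between $x$ and $y$ until a move to a third alternative is available. By (F1) and (T2), this happens within $2rn_\nu$ moves. No committed agent has moved.

Pass to a subsequence and use symmetry, so that the available move is $y\to e$. Choose it by Lemma 1. We obtain a trap in which $e$ wins and $y$ challenges. Committed agents with $x\succ y\succ e$ rank $y$ last, so they are low for $y$ against $e$. Committed agents with $e\succ y\succ x$ rank $y$ first, so they are inverted for $e$ against $y$. Both kinds are abundant. Lemma 4(a) now gives a duel that contradicts Lemma 9.

Finally, the orbit of a duel has at most one tight pair, so no duel exists. ∎

## Appendix B: Three-Way Tie Proofs

We work in the orbit fixed in Step 3 of Section 3. Call two alternatives *separated* if some abundant class is low for the first against the second, and some abundant class is low for the second against the first. By Lemmas 4(a) and 5, neither ever challenges the other. Lemma 1 therefore gives:

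**(S)** *If $q$ and $f$ are separated, there is no move $q\to f$, and an agent who has a move electing $q$ cannot attain $f$.*

### B.1 Primary lemma for three-way ties

**Lemma 10.** *There are no arc $p\triangleright q$ and alternative $z\notin\{p,q\}$ such that:*

*(i) every abundant class with $z\succ q$ has $z$ in the first two places;*

*(ii) some abundant class with $z\succ q\succ p$ does not have $q$ first;*

*(iii) some abundant class with $p\succ q$ does not have $p$ first;*

*(iv) if $\{p,z\}$ is tight, some abundant class with $p\succ z$ has $p$ immediately below $z$.*

*Proof.* Suppose otherwise. Every abundant class that prefers both $p$ and $z$ to $q$ has $p$ and $z$ in the first two places. Such types occur with either preference between $q$ and a given $f\notin\{p,q,z\}$. Hence $q$ is separated from every such $f$.

Let $C$ be the class in (ii). By (A2) and (i), its ballot has $q$ immediately below $p$, and has $z$ in the first two places and above $p$. In particular, $q$ is third or lower.

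Call a trap *ready* if $p$ wins and $g(p,q)<1$. If $q$ wins and $g(q,p)<1$, an agent from (iii) makes the trap ready by promoting $p$. Indeed, by (A1) her ballot has $p$ second and above $q$. Since $\{p,q\}$ is tight, a ready trap exists.

Call an agent *converted* if we move her from $C$ to a ballot beginning $(q,p)$. By (i), converted agents are rare. We show how to pass from one ready trap to another while converting at least one agent.

**Step 1: A return sequence.** Suppose $p$ wins and $1<g(p,q)<2$. Let an agent of $C$ put $(q,p)$ first and keep the order of the others. Then $q$ gains at least two points and wins with $g(q,p)<1$. An agent from (iii) now makes the trap ready. One agent has been converted.

**Step 2: Test whether $z$ can win.** At a ready trap, take an agent $j$ of $C$ and write $o=o_j$. We have $o(q)>o(p)$, and she has a move $p\to q$. By (S), she can attain only $p$, $q$, and $z$.

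Consider the following sequence of her ballots. First raise $z$ to first place, if it is second. Then lower the adjacent block $(p,q)$ one place at a time, until it is at the bottom. Each change decreases $g(p,z)$ by exactly one and preserves $g(p,q)$. The winner under each of these ballots is thus $p$ or $z$.

Suppose one of them elects $z$. Let $j$ move to the first such ballot. Then $p$ tightly challenges $z$, so (iv) applies. An agent of that class exchanges $p$ and $z$, which elects $p$ with $1<g(p,q)<2$. Finish with Step 1.

**Step 3: Otherwise put $z$ out of reach.** If none of these ballots elects $z$, the last one gives
$$o(p)+1>o(z)+r.\tag{2}$$
Let $j$ submit a ballot $(q,p,\dots,z)$. It elects $q$ and converts her. The three scores are now $o(q)+r$, $o(p)+r-1$, and $o(z)$.

No agent can now elect $z$. After any one change of ballot, $z$ has at most $o(z)+r$ points. That change removes at most $2r-2$ points from $p$ and $q$ together. Their scores become $o(p)+\alpha$ and $o(q)+\beta$, for integers with $\alpha+\beta\ge1$. One of these scores is at least $o(p)+1$, which beats $z$ by (2).

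By (S), the next move is therefore $q\to p$. Choose it by Lemma 1, so that $g(p,q)<2$. Either the trap is ready, or Step 1 applies.

Every mover in these steps either comes from an abundant class or prefers $p$ to $q$. So converted agents never move again. Repeating the construction contradicts (1). ∎

### B.2 Proof of Lemma 7

Suppose $x$ is pinned against $y$.

**Step 1: Every tight pair contains $x$.** Consider a tight pair without $x$. Neither member is pinned against the other. Indeed, types whose favorite is $x$ occur with either preference on the pair, and they have abundant classes with $x$ first. By Lemma 6, the pair carries an arc $p\triangleright q$.

Suppose $q=y$, and apply Lemma 10 with $z=x$. Conditions (i) and (ii) follow from the definition of pinning. A type with $p\succ x\succ y$ has an abundant class with $x$ first, and by (A1) its ballot begins $(x,p)$. This gives (iii) and (iv), a contradiction.

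Suppose $q\ne y$. Take a type whose favorite is $q$ and which has $x\succ y$, and take an abundant class of it with $x$ first. By (A2), this ballot has $q$ immediately below $p$, hence third or lower. Whenever $q$ challenges the winner, an agent of this class can elect $q$ by promoting it. She becomes rare, since $x$ is pinned against $y$.

Whenever $q$ wins, take any move and choose it by Lemma 1, so that $q$ challenges again. The promoting agents never make these moves, since $q$ is their favorite. Starting from a trap that witnesses the tightness of $\{p,q\}$, we accumulate rare agents forever. This contradicts (1).

**Step 2: No $w\notin\{x,y\}$ ever challenges $x$.** Suppose $w$ does. Take a type whose favorite is $w$ and which has $x\succ y$, and take an abundant class of it with $x$ first. An agent of this class promotes $w$. Her ballot now begins $(w,x)$, so $w$ wins and she becomes rare.

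By Lemma 2(a) and Step 1, the next move must be $w\to x$. Choose it by Lemma 1, so that $w$ challenges $x$ again. As before, the promoting agents accumulate, contradicting (1).

**Step 3: Conclude.** By Lemma 5 and Step 1, some pair $\{x,e\}$ with $e\ne y$ is tight. By Step 2, this is witnessed by a trap where $e$ wins and $x$ challenges tightly.

Every abundant class with $x\succ e$ has $x$ first. Otherwise promoting $x$ would be a move $e\to x$, and Lemma 1 would make $e$ challenge $x$. Thus $x$ is also pinned against $e$. Steps 1 and 2, applied with $e$ in place of $y$, show that $y$ never challenges $x$ either. By Lemma 1, no move elects $x$.

Continue from the trap where $e$ wins. Every subsequent move is between two alternatives other than $x$. By Step 1 and Lemma 1, all these moves are soft. Performing each as an exchange contradicts (F2). ∎

### B.3 Proof of Lemma 8

Assume that no alternative is pinned against another and that an arc exists. By Lemma 6, every tight pair carries an arc. Every arc $p\triangleright q$ satisfies condition (iii) of Lemma 10, since otherwise $p$ would be pinned against $q$.

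**Step 1: At most one arc enters each alternative.** Suppose $p\triangleright q$ and $z\triangleright q$ with $p\neq z$. Name them so that $z\triangleright p$ if $\{p,z\}$ is tight. Conditions (i) and (ii) of Lemma 10 follow from (A1) for $z\triangleright q$. Condition (iv) follows from (A2) for $z\triangleright p$. This is a contradiction.

**Step 2: If $p\triangleright q$, then an arc leaves $q$.** Otherwise, by Step 1, $\{p,q\}$ is the only tight pair containing $q$. As in Lemma 10, condition (iii) gives a ready trap, in which $p$ wins and $g(p,q)<1$.

Take an agent $j$ from an abundant class with $q\succ p$ and $q$ immediately below $p$. Then $o_j(q)>o_j(p)$, so each of her ballots with $q$ first gives $g(q,p)>1$. Promoting $q$ elects it. By (F3), all her ballots with $q$ first therefore elect $q$ with lead greater than $1$.

Let her put $q$ first and $p$ last, so that $g(q,p)>r$. By Lemma 2(b), the next move is $q\to p$. By (F1) its mover is inverted for $p$ against $q$, and by (F2) the move is hard. Lemma 1 lets her return to a ready trap, and by (F2) she is then no longer inverted.

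Each repetition thus reduces the number of agents inverted for $p$ against $q$. By (A1) these agents are rare, so their number is finite. This is a contradiction.

**Step 3: Find a triangle.** Step 2 gives arcs $p\triangleright q\triangleright z\triangleright t$, where $z\ne p$ and $t\ne q$. If $t\ne p$, then by (A1) an abundant class with $p\succ q\succ z\succ t$ would have three alternatives in its first two places. Hence
$$p\triangleright q\triangleright z\triangleright p.$$
All remaining statements also hold after rotating these three names.

Every abundant class with $z\succ p\succ q$ has $z$ and $p$ in its first two places. So $q$ is separated from every alternative outside the triangle. By (S), once the winner is in the triangle, it stays there.

When $q$ challenges $p$, an agent from an abundant class with $q\succ p$ and $q$ immediately below $p$ can elect $q$ by exchanging them. Call this a *correction*. After a correction, the agent is rare and orders $p,q,z$ truthfully. There are two cases.

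- If $q\succ z$, then (A1) for $q\triangleright z$ shows that her ballot began $(p,q)$. Then (A1) for $z\triangleright p$ forces $p\succ z$. Her new ballot begins $(q,p)$, so it is truthful on the triangle. It violates (A2) for $z\triangleright p$.
- If $z\succ q$, then $z\succ p$, so (A1) puts $z$ above $p$. Her new order on the triangle is $z,q,p$, which is truthful. It violates (A2) for $p\triangleright q$.

**Step 4: Count the rare agents.** Start with the winner in the triangle, and let $h$ be the number of rare agents. We play in rounds. Rotate the names so that $q$ is the current winner, and take any agent who has a move. There are three kinds of round.

1. *Her move is $q\to p$.* Choose it by Lemma 1, and then restore $q$ by a correction. Her move lowers $h$ by at most one, and the correction raises it by one.

2. *Her move is $q\to z$ and is hard.* Choose it so that $q$ tightly challenges $z$. By (A1), an abundant class with $p\succ q\succ z$ begins $(p,q)$. An agent of this class exchanges these two places and becomes rare, again by (A1). Now $q$ wins and $z$ challenges tightly, so a correction elects $z$. Altogether, $h$ rises by at least one.

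3. *Her move is $q\to z$ and is soft.* Let her put $(z,q)$ first and keep the order of the others. This elects $z$, because her offset for $z$ exceeds her offset for $q$. She is then rare, since her ballot violates (A1) for $p\triangleright q$ if $p\succ q$, and (A2) if $q\succ p$. So $h$ does not fall, and it rises unless she was already rare.

By (1), from some round on $h$ has the same value at the end of every round. From then on, there are no rounds of the second kind. The agent who opens each round is rare, and in a round of the first kind she ceases to be rare.

Only finitely many rounds of the third kind can follow. An agent made rare by a later correction is truthful on the triangle. By (F2) her next move is not soft, so it opens a round of the first kind. Each of the finitely many other rare agents opens at most two rounds of the third kind while she remains rare. After one, her ballot begins $(z,q)$ and $z\succ q$. Her only possible further move of that kind is $z\to p$, with $p\succ z$, and it leaves her truthful on the triangle.

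Eventually, then, every round is of the first kind and begins with the same winner $q$. The agents who open these rounds prefer $p$ to $q$. The corrected agents prefer $q$ to $p$, so they never move again. Their number grows without bound, contradicting (1). ∎

## Appendix C: Technical Lemmas

### C.1 Proof of Lemma 1

Start from a ballot of $j$ that elects $c$. By adjacent exchanges, raise $c$ to first place and then raise $d$ to second place. Next sort the remaining alternatives by adjacent exchanges, each of which puts a smaller offset above a larger one. None of these steps lowers $c$ or increases the highest score outside $\{c,d\}$. So the winner is always $c$ or $d$.

Do the same from a ballot that elects $d$, with the roles reversed. The two final ballots differ only by an exchange of the first two places. We have thus joined the original ballots by adjacent exchanges along which only $c$ or $d$ wins.

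Take consecutive ballots $b,b'$ on this path that elect $c$ and $d$, respectively. The exchange decreases $g(c,d)$ by one or two. If by one, then $g(c,d)<1$ under $b$. If by two, it transfers a point from $c$ to $d$, so $d$ challenges under $b$. In that case $g(c,d)=o_j(c)-o_j(d)+1\in(0,2)$, and the challenge is tight unless $0<o_j(c)-o_j(d)<1$. ∎

### C.2 Proof of Lemma 2

Let $i$ have the move $w\to a$. If $i=j$, then she can attain both $w$ and $a$ in the original state, and prefers both to its winner. Apply Lemma 1, electing the one with the smaller offset.

Now let $i\ne j$. By Lemma 1, we may assume that $0<o_i(a)-o_i(w)<1$ after $b$.

Suppose $a$ is not second on $b$. Let $j$ instead submit $b$ with $a$ raised one place. If $w$ does not win, then $a$ tightly challenged $w$ under $b$, by (F3). If $w$ does win, then $a$ is still attainable for $i$, and now $o_i(a)-o_i(w)>1$. Lemma 1 gives a tight challenge.

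Suppose $a$ is second, so that (b) holds. Let $j$ instead submit $b$ with $a$ lowered one place. Then $w$ wins with some score $M$ and lead greater than $1$, and $-1<o_i(a)-o_i(w)<0$. Agent $i$ ranks $w$ above $a$, because her move after $b$ was soft. If she exchanges them, $a$ scores more than $M-1$, and every other alternative scores at most $M-1$. So she has a hard move $w\to a$, and Lemma 1 again gives a tight challenge. ∎

### C.3 Proof of Lemma 3

If $j$ is not low, her ballot begins $(w,c)$. Exchanging these two places elects $c$ and preserves their sum. Reversing the transfer would elect $w$, so $w$ challenges.

Suppose $j$ is low. If $g(w,c)<1$ and the alternative immediately above $c$ is not $w$, exchange it with $c$. Then $c$ wins, $w$ challenges tightly, and the sum increases by one.

Otherwise, let $f$ be the alternative two places above $c$. If $f\ne w$, exchange $c$ and $f$. Then $c$ gains two points and wins with $g(c,w)<2$. Since $w$ still beats every third alternative, it challenges $c$.

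If $f=w$, the ballot contains a segment $(w,e,c)$. As the first case did not apply, $g(w,c)>1$. Replace the segment by $(c,w,e)$. Then $c$ gains two points, $w$ loses one, and $c$ wins with $g(c,w)<2$. Transferring one point from $c$ to $w$ would restore the old score of $w$ and elect it, so $w$ challenges.

No third alternative gains points in any of these cases, and the sum increases whenever $j$ is low. ∎
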